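# A short proof of a corrected expansion for the optimal quantile level estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Huang, Yu and Ma select the quantile level that maximizes the standardized difference between two samples, and state a leading term and a convergence rate for the selected level. This paper gives an elementary proof of their theorem in corrected form, based on one variance bound and Kolmogorov's inequality. We assume iid samples, smooth densities, a regular kernel and a unique nondegenerate maximum inside a compact search interval in $(0,1)$. With $n$ the smaller sample size and $h\to0$ the bandwidth, the stated rate holds when $nh^3\to\infty$, and the expansion holds when $nh^5\to\infty$. The printed leading term needs a change of sign, sample size weights and a bias term. An example shows that each correction is necessary.

**Keywords**

Optimal quantile level, quantile treatment difference, kernel density estimation, quadratic approximation

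## 1 Introduction

An electrocardiogram provides many measurements of each variable for each subject, and these have to be summarized before a classifier is applied. When disease affects only a small fraction of the heartbeats, a quantile can be a more informative summary than the mean. Zhou et al.¹ proposed to choose its level by maximizing the difference between the sample quantiles of two groups, divided by a kernel estimate of its standard error. Their Theorem 1 gives the leading term of the estimation error and its order, which is $n^{-2/7}$ at the bandwidth $n^{-1/7}$.

Several lines of earlier work are related to this result. Doksum² studied the comparison of two distributions through quantile differences. Hennig and Viroli³ selected a level by minimizing the training error of a classifier and proved consistency. Mathematically, the closest problem is kernel estimation of a mode. Parzen⁴ expanded the derivative of the density estimate, which calls for uniform control of its second derivative, and Eddy⁵ used a local approximation by a random parabola. The present criterion has the further difficulty that it jumps whenever a sample quantile does, so its maximizer cannot be found by setting a derivative to zero. Pollard⁶ and Sherman⁷ treated nonsmooth criteria by finding a quadratic approximation and completing the square, and Kim and Pollard⁸ bounded random remainders by a small parabola. We borrow both ideas.

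The simplification lies in how the quadratic approximation is obtained. Up to a negligible parabola, the error of the density estimate is a straight line and the error of the sample quantile is a constant. The first fact follows from the classical bound of a function by the integral of its derivative, and the second from Kolmogorov's inequality. One Taylor expansion then gives the rate and the leading term together. The proof needs no Bahadur representation, entropy bound, weak convergence of processes, second derivative of the kernel or preliminary rate.

The theorem of Zhou et al. is false if read literally, so we prove a corrected statement, with the same curvature constant and the same rate. Their main text lists no regularity conditions, and those below are ours. Their proof, the only earlier one we know of, is in supplementary material that was not available to us. We use nothing from it and cannot offer a line-by-line comparison.

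Section 2 states the theorem and relates it to the printed version. Section 3 gives the example that forces the corrections, and Section 4 discusses the scope of the result. The proofs are in the appendices.

## 2 The optimal quantile level and its expansion

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be two independent iid samples with densities $f_X$ and $f_Y$. Put $n=\min(N,M)$ and $\lambda=N/(N+M)$. All limits are taken as $n\to\infty$. For $k\in\{X,Y\}$, let $Q_k=F_k^{-1}$ and $\hat Q_k=\hat F_k^{-1}$ be the population and sample quantile functions. Let

$$\hat f_X(x)=\frac1{Nh}\sum_{i=1}^N K\Big(\frac{x-X_i}{h}\Big),$$

define $\hat f_Y$ likewise, and write $p_k=f_k\circ Q_k$ and $\hat p_k=\hat f_k\circ\hat Q_k$. Up to a factor free of $t$, the standardized quantile difference at level $t$ is

$$G(t)=\frac{|Q_X(t)-Q_Y(t)|}{\sqrt{t(1-t)V(t)}},\qquad V=\frac{1-\lambda}{p_X^2}+\frac{\lambda}{p_Y^2}.$$

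Its estimate $\hat G$ uses $\hat Q_k$ and $\hat p_k$ in place of $Q_k$ and $p_k$, and is zero where some $\hat p_k$ vanishes.

Fix a compact interval $I\subset(0,1)$ and assume the following.

- **(C1)** Each $f_k$ is bounded and has three bounded derivatives, and $p_k>0$ on $I$.
- **(C2)** $K$ is absolutely continuous, $K,K'\in L^2$, $\int(1+v^2)|K(v)|\,dv<\infty$, $\int K=1$ and $\int vK(v)\,dv=0$.
- **(C3)** $\lambda$ stays in a closed set $\Lambda\subset[0,1]$. For every $\lambda\in\Lambda$, the function $G$ has a unique maximizer $\tau$ on $I$, which is interior and satisfies $G''(\tau)\ne0$.

Condition (C2) covers the Gaussian, Epanechnikov and triangular kernels. The target $\tau$ may vary with $\lambda$. Write

$$\kappa=\int v^2K(v)\,dv,\qquad s=(nh^3)^{-1/2},\qquad r=h^2+s.$$

Because $\hat G$ has jumps, its supremum need not be attained. We therefore let $\hat\tau$ be any random point of $I$ with

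$$\hat G(\hat\tau)\ge\{1-o_p(r^2)\}\sup_I\hat G.\tag{1}$$

This includes an exact maximizer whenever there is one.

**Theorem 1.** *Assume (C1)–(C3), $h\to0$ and $nh^3\to\infty$. Then $\hat\tau-\tau=O_p(r)$. If also $nh^5\to\infty$, then*

$$\hat\tau-\tau=-A^{-1}(T+h^2B)+o_p(r).\tag{2}$$

*Here $\theta_k=Q_k(\tau)$, the functions $f_k,f_k',f_k'',\hat f_k'$ are evaluated at $\theta_k$,*

$$\pi_X=1-\pi_Y=\frac{N^{-1}f_Y^2}{M^{-1}f_X^2+N^{-1}f_Y^2},\qquad \gamma_k=\frac{f_k'}{f_k^2},\qquad \bar\gamma=\sum_k\pi_k\gamma_k,$$

$$\begin{aligned}A={}&\frac{f_Y'/f_Y^3-f_X'/f_X^3}{\theta_X-\theta_Y}-\frac{(1/f_X-1/f_Y)^2}{(\theta_X-\theta_Y)^2}+\frac{1/2-\tau+\tau^2}{(\tau-\tau^2)^2}\\&+\sum_k\pi_k\frac{f_k''}{f_k^3}-2(\pi_X\gamma_X-\pi_Y\gamma_Y)^2-4\pi_X\pi_Y(\gamma_X^2+\gamma_Y^2),\end{aligned}$$

*and*

$$T=\sum_k\pi_k\frac{\hat f_k'-f_k'}{f_k^2},\qquad B=\frac\kappa2\sum_k\pi_k(2\bar\gamma-3\gamma_k)\frac{f_k''}{f_k}.$$

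*Under either bandwidth condition, $T=O_p\{h^2+(nh^3)^{-1/2}\}$.*

When $N/M$ is bounded away from zero and infinity, $r$ has the order $h^2+(Nh^3)^{-1/2}$ stated by Zhou et al. Their choice $h=N^{-1/7}$ then satisfies both bandwidth conditions and gives the rate $N^{-2/7}$. Appendix A contains the proof.

**Remark 1.** The six terms of $A$ are, in order, the six terms of their $A(\tau)$. Their leading term is $A^{-1}T_0$, where $T_0$ is $T$ with $\pi_X=1-\pi_Y$ replaced by $f_Y^2/(f_X^2+f_Y^2)$. Thus $T=T_0$ when $N=M$. The term $h^2B$ comes from the bias of $\hat f_k$ itself, and can be omitted when $nh^7\to0$ or $\kappa=0$. In those cases, with $N=M$, the two leading terms differ only in sign.

**Remark 2.** Suppose the search in (1) is made over a set containing $I$, possibly depending on $n$. If the resulting estimator is consistent, it lies in $I$ with probability tending to one and satisfies (1) there. Hence Theorem 1 extends to every larger search range on which the estimator remains consistent.

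## 3 A worked example

A single pair of smooth distributions accounts for the corrections to the leading term and for the restrictions on the search range and the bandwidth.

**Proposition 1.** *Let $X$ be standard logistic and let $Y$ have the law of $2X+6-\log2$. Let $K$ be the standard normal density, fix $\lambda\in(0,1)$, and let $I$ contain $2/3$ in its interior. Then (C1)–(C3) hold with $\tau=2/3$, and:*

*(a) $\sup_{0<t<1}\hat G(t)=\infty$ almost surely, for all $N$, $M$ and $h$.*

*(b) For $h=n^{-1/7}$, equation (2) becomes false after any one or more of these changes: reversing the sign, replacing $T$ by $T_0$ when $N\ne M$, and deleting $h^2B$. In particular, $\hat\tau-\tau-A^{-1}T_0$ is not $o_p(r)$.*

*(c) If $nh^3\to\infty$ and $nh^5\to0$, then $\hat\tau-\tau=o_p(r)$, whereas $T/r$ and $T_0/r$ have nondegenerate normal limits.*

By (a), the search cannot run over all levels. By (c), neither $T$ nor $T_0$ gives the leading term when $nh^5\to0$, so the exponent 5 in Theorem 1 cannot be lowered. The proposition is proved in Appendix B and is not used in the proof of Theorem 1.

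## 4 Discussion

The proof explains why the sample quantiles do not appear in the leading term. Near $\tau$, their errors shift the criterion by an almost constant amount, which does not move the maximizer to first order. The errors of the density estimates tilt the log criterion by the slope $T+h^2B$, and the maximizer moves by this slope divided by $-A$.

At bandwidths of exact order $n^{-1/5}$ we prove the rate but make no claim about the expansion. Zhou et al. also remark, outside their theorem, that weak correlation among the observations can be allowed. That extension is not treated here.

## Appendix A. Proof of Theorem 1

Considering $h\ge n^{-1/7}$ and $h\le n^{-1/7}$ separately shows that $r\ge n^{-2/7}$. To obtain the expansion and the rate together, let $\rho\to0$ be a deterministic sequence of either of two kinds:

$$\text{(i) }\rho=r\text{ and }nh^5\to\infty;\qquad\text{(ii) }\rho/r\to\infty.$$

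The two lemmas concern a single sample, of size $m\ge n$, so we drop the index $k$. Write $e=\hat f-f$, $d=\hat Q-Q$ and $\theta=Q(\tau)$. The letter $C$ denotes constants depending only on $f$ and $K$.

### A.1 The density error is almost linear

**Lemma 1.** *We have $e(\theta)=\frac12\kappa h^2f''(\theta)+o_p(r)$, $e'(\theta)=O_p(r)$, and*

$$\sup_{x\in\mathbb R}\frac{|e(\theta+x)-e(\theta)-xe'(\theta)|}{\rho^2+x^2}=o_p(1).\tag{3}$$

*Proof.* Split $e=\beta+Z$, where $\beta(x)=Ee(x)=\int K(v)\{f(x-hv)-f(x)\}\,dv$. By (C1), (C2) and Taylor's formula, uniformly on $\mathbb R$,

$$\beta=\tfrac12\kappa h^2f''+o(h^2),\qquad\beta'=O(h^2),\qquad\beta''=O(h).$$

So $\beta$ contributes $O(h)$ to (3). For any $g\in L^2$,

$$\operatorname{var}\Big\{\frac1m\sum_{i=1}^m g\Big(\frac{x-X_i}h\Big)\Big\}\le\frac hn\|f\|_\infty\|g\|_2^2.\tag{4}$$

Taking $g=K$ and $g=K'$ gives

$$EZ(x)^2\le Ch^2s^2,\qquad EZ'(x)^2\le Cs^2,\tag{5}$$

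and the first two assertions follow.

Now put $R(x)=Z(\theta+x)-Z(\theta)-xZ'(\theta)$ and $\mu(y)=\|K'(\cdot+y)-K'\|_2$. The function $\mu$ is bounded, and $\mu(y)\to0$ as $y\to0$ because translation is continuous in $L^2$. Taking $g=K'(\cdot+y/h)-K'$ in (4) gives $E|R'(y)|\le Cs\,\mu(y/h)$. Since $R(0)=0$,

$$\frac{|R(x)|}{\rho^2+x^2}\le\int_{|y|\le|x|}\frac{|R'(y)|}{\rho^2+y^2}\,dy.$$

Extend the integral to $\mathbb R$, take expectations and substitute $y=sv$:

$$E\sup_x\frac{|R(x)|}{\rho^2+x^2}\le C\int_{\mathbb R}\frac{\mu(vs/h)}{(\rho/s)^2+v^2}\,dv.$$

In case (i), $s/h=(nh^5)^{-1/2}\to0$. In case (ii), $\rho/s\to\infty$. In both cases the integrand tends to zero and is eventually at most $C/(1+v^2)$, so dominated convergence proves (3). ∎

### A.2 The quantile error is almost constant

**Lemma 2.** *We have $\sup_I|d|=O_p(n^{-1/2})$ and*

$$\sup_{t\in I}\frac{|d(t)-d(\tau)|}{r^2+(t-\tau)^2}=o_p(1).$$

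*Proof.* Let $\Gamma_j$ be the partial sums of iid standard exponential variables, with $\Gamma_0=0$. The vector $(\Gamma_j/\Gamma_{m+1})_{1\le j\le m}$ has the law of $m$ uniform order statistics.⁹ We may therefore take $\hat Q(t)=Q\{t+\xi(t)\}$, where, with $W_j=\Gamma_j-j$,

$$\xi(t)=\frac{\Gamma_{\lceil mt\rceil}}{\Gamma_{m+1}}-t=\frac{W_{\lceil mt\rceil}-tW_{m+1}+O(1)}{\Gamma_{m+1}}.$$

By Kolmogorov's inequality, the largest absolute partial sum of $l$ independent centered variables of unit variance exceeds $x$ with probability at most $l/x^2$. Apply it to the increments of $W$ on each side of $\lceil mt_0\rceil$. Since $W_{m+1}=O_p(\sqrt m)$ and $\Gamma_{m+1}/m\to1$, we get, for deterministic $t_0\in[0,1]$ and $\delta\in[1/m,1]$,

$$\sup_{t\in[0,1],\,|t-t_0|\le\delta}|\xi(t)-\xi(t_0)|=O_p\big(\sqrt{\delta/m}\big).\tag{6}$$

The choice $t_0=0$, $\delta=1$ gives $\sup|\xi|=O_p(m^{-1/2})$. By (C1), $Q$ is twice continuously differentiable near $I$. Hence, uniformly on $I$,

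$$d=Q'\xi+O_p(m^{-1})=O_p(m^{-1/2}).$$

Now take $\delta=m^{-1/5}$. On $|t-\tau|>\delta$, the last bound suffices, because $m^{-1/2}=o(\delta^2)$. On $|t-\tau|\le\delta$, equation (6) gives, uniformly,

$$d(t)-d(\tau)=Q'(t)\{\xi(t)-\xi(\tau)\}+\{Q'(t)-Q'(\tau)\}\xi(\tau)+O_p(m^{-1})=O_p(m^{-3/5}).$$

This is $o_p(r^2)$, because $r^2\ge n^{-4/7}$ and $3/5>4/7$. ∎

### A.3 Completing the square

Let $z(t)=(t,Q_X(t),Q_Y(t),p_X(t),p_Y(t))$, a twice continuously differentiable curve, and let $\hat z(t)$ be its sample version. Then $L:=\log G=\Phi(z)$ and $\log\hat G=\Phi(\hat z)$, where

$$\Phi(t,q_X,q_Y,p_X,p_Y)=\log|q_X-q_Y|-\tfrac12\log\{t(1-t)\}-\tfrac12\log\Big(\frac{1-\lambda}{p_X^2}+\frac\lambda{p_Y^2}\Big).$$

*Step 1: consistency.* It suffices to prove the theorem along a further subsequence of any given subsequence. So assume $\lambda\to\lambda_0\in\Lambda$, and let $G_0$ and $\tau_0$ correspond to $\lambda_0$. Lemma 1 shows that $e\to0$ uniformly on bounded sets, in probability. With Lemma 2, this gives $\sup_I|\hat z-z|=o_p(1)$. Hence $G$ and $\hat G$ both converge uniformly on $I$ to the continuous function $G_0$, the latter in probability. Its maximizer is unique, so $\tau\to\tau_0$ and $\hat\tau\to\tau_0$ in probability.

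Since $G_0(\tau_0)>0$, the function $\Phi$ is smooth near $z(\tau_0)$, jointly with $\lambda$. By (C3), $L'(\tau)=0$ and $L''(\tau)$ has a negative limit.

*Step 2: the constants.* Regard $\pi_k$ and $\gamma_k$ as functions of the level $t$. From $Q_k'=1/p_k$ we obtain

$$p_k'=\gamma_kp_k,\qquad(-\tfrac12\log V)'=\bar\gamma,\qquad\pi_k'=2\pi_k(\bar\gamma-\gamma_k),\qquad\gamma_k'=f_k''/f_k^3-2\gamma_k^2.$$

Differentiating $\log|Q_X-Q_Y|-\frac12\log\{t(1-t)\}$ twice gives the first three terms of $A$. The rest of $L''$ is

$$\bar\gamma'=\sum_k\pi_kf_k''/f_k^3+2\bar\gamma^2-4\sum_k\pi_k\gamma_k^2,$$

which equals the last three terms because $\pi_k=\pi_k^2+\pi_X\pi_Y$. Thus $A=L''(\tau)$. Also, the $p_k$-coordinate of $w(t)=\nabla\Phi\{z(t)\}$ satisfies

$$w_k=\pi_k/p_k,\qquad w_k'=(2\bar\gamma-3\gamma_k)\pi_k/p_k.\tag{7}$$

*Step 3: a quadratic approximation.* Let $t=\tau+u$ be any random level with $u=o_p(1)$, and put $\omega=\rho^2+u^2$. For each sample, Lemma 2 gives $d(\tau)=o_p(r)$ and

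$$\hat Q(t)=Q(t)+d(\tau)+o_p(\omega)=\theta+u/f(\theta)+o_p(\rho+|u|).$$

Write $\hat p(t)=f\{\hat Q(t)\}+e\{\hat Q(t)\}$. Applying the mean value theorem to the first term and Lemma 1 to the second yields

$$\hat p(t)=p(t)+f'(\theta)d(\tau)+e(\theta)+u\,e'(\theta)/f(\theta)+o_p(\omega).$$

Together, these say that

$$\hat z(\tau+u)=z(\tau+u)+a+bu+o_p(\omega),$$

where the random vectors $a,b=O_p(r)$ do not depend on $u$. Their $p_k$-coordinates are

$$a_k=\tfrac12\kappa h^2f_k''(\theta_k)+o_p(r),\qquad b_k=e_k'(\theta_k)/f_k(\theta_k).\tag{8}$$

The other coordinates of $a$ are $o_p(r)$, and those of $b$ are zero.

Consequently $\log\hat G(\tau+u)=\psi(u)+o_p(\omega)$, where $\psi(u)=\Phi\{z(\tau+u)+a+bu\}$. With probability tending to one, $\psi$ is twice continuously differentiable on a fixed neighborhood of zero. Since $a$, $b$ and $u$ are $o_p(1)$, the chain rule gives $\psi''=A+o_p(1)$ uniformly between $0$ and $u$. By (7) and (8),

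$$\begin{aligned}S:=\psi'(0)&=\nabla\Phi\{z(\tau)+a\}\cdot\{z'(\tau)+b\}\\&=L'(\tau)+w(\tau)\cdot b+w'(\tau)\cdot a+O_p(r^2)\\&=T+h^2B+o_p(r).\end{aligned}$$

Here $T=w(\tau)\cdot b=O_p(r)$, so $S=O_p(r)$ as well. Taylor's formula now gives

$$\log\hat G(\tau+u)=\psi(0)+Su+\tfrac12Au^2+o_p(\rho^2+u^2).\tag{9}$$

*Step 4: comparison of two levels.* Apply (9) at $\hat u=\hat\tau-\tau$ and at $u^*=-S/A=O_p(r)$. With probability tending to one, $\tau+u^*\in I$. Subtracting and using (1),

$$o_p(r^2)\le\log\hat G(\hat\tau)-\log\hat G(\tau+u^*)=\{\tfrac12A+o_p(1)\}(\hat u-u^*)^2+o_p(\rho^2).$$

Because $A$ has a negative limit, $\hat u-u^*=o_p(\rho)$.

In case (i), this is (2). Case (ii) shows that $\hat u=o_p(\rho)$ whenever $\rho\to0$ and $\rho/r\to\infty$, which forces $\hat u=O_p(r)$. Indeed, otherwise $P(|\hat u|>c_nr)$ would stay away from zero along a subsequence for some $c_n\to\infty$, and $\rho=\min(c_nr,\sqrt r)$ would give a contradiction. ∎

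## Appendix B. Proof of Proposition 1

Conditions (C1) and (C2) are clear. Put $x=\log\{t/(1-t)\}$ and $c=6-\log2$. Then $Q_Y-Q_X=x+c$ and $p_X=2p_Y=t(1-t)$, so

$$\log G=\log|x+c|-\log\cosh(x/2)+\text{constant}.$$

This is larger at any $x>0$ than at $-x$. On $x\ge0$ its second derivative is negative, and its first derivative vanishes at $x=\log2$. Hence (C3) holds with $\tau=2/3$. At this level,

$$\gamma_X=\gamma_Y=-\frac32,\qquad\frac{f_X''}{f_X}=-\frac13,\qquad\frac{f_Y''}{f_Y}=-\frac1{12},\qquad\pi_X=\frac{1-\lambda}{1+3\lambda},\qquad B=-\frac1{4(1+3\lambda)}.$$

(a) For $0<t<1/\max(N,M)$, the sample quantiles are the two sample minima, which differ almost surely. Both density estimates are positive. On this range $\hat G(t)$ is therefore a positive multiple of $\{t(1-t)\}^{-1/2}$, which is unbounded.

(b) Let $Z_k=\hat f_k-E\hat f_k$. The variable $Z_k'(\theta_k)/s$ is a sum of independent centered terms bounded by $O\{(nh)^{-1/2}\}$, and its variance tends to a positive multiple of $f_k(\theta_k)\|K'\|_2^2$. By Lindeberg's theorem, these two variables have independent nondegenerate normal limits whenever $h\to0$ and $nh\to\infty$.

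For $h=n^{-1/7}$ we have $r=2s=2h^2$. Reversing the sign, changing the weights, or both, alters the leading term by a constant plus a fixed nonzero linear combination of the $Z_k'(\theta_k)$. This is not $o_p(r)$, whether or not $h^2B$ is kept. Deleting only $h^2B$ alters it by $rB/(2A)$, which is not $o(r)$.

(c) Here $h/s\to0$ and $r/s\to1$, so the normal limits follow from the argument in (b). For either sample, integrating $(Z^2)'=2ZZ'$ and using (5) and the Cauchy–Schwarz inequality gives

$$E\sup_x\frac{Z(\theta+x)^2}{(s^2+x^2)^2}\le\frac{EZ(\theta)^2}{s^4}+\int_{\mathbb R}\frac{2E|Z(\theta+y)Z'(\theta+y)|}{(s^2+y^2)^2}\,dy\le C\Big(\frac{h^2}{s^2}+\frac hs\Big)\to0.$$

Since $\sup|\beta|=O(h^2)=o(s^2)$, it follows that $\sup_x|e(\theta+x)|/(r^2+x^2)=o_p(1)$. Use this bound in place of Lemma 1 in Steps 3 and 4, with $\rho=r$. We may then take $b=0$ and $a=O_p(n^{-1/2})$, so that $S=o_p(r)$ and $\hat\tau-\tau=-S/A+o_p(r)=o_p(r)$. ∎
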